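# Laplace-Gaussian Filtering at Every Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace-Gaussian filter (LGF) is known to approximate the posterior in a state-space model to first or second order, uniformly in time. That theory requires each observation to be far more informative than the prediction, so that old errors are erased in one step. We remove this requirement for models with additive Gaussian state noise and log-concave likelihood. If information arrives at rate $N$ and is collected in bins of width $\Delta$, the right expansion parameter is $\gamma=N\Delta+\sqrt N$. In dimension $d$, the error of the LGF is $O(d/\gamma)$, uniformly in time and in $\Delta\in(0,1]$. Single observations may carry almost no information, and the filter may remember arbitrarily many of them. Recursive polynomial corrections reduce the error to $O((d/\gamma)^\alpha)$ for any $\alpha$, with the same uniformity. For a Poisson model of neural decoding we also prove lower bounds. The second-order LGF loses its second-order accuracy below $\Delta=N^{-1/3}$, and has the same error exponent as the first-order LGF below $\Delta=N^{-1/2}$.

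**Keywords:** Laplace's method, nonlinear filtering, high-frequency observations, Stein's method, neural decoding

## 1. Introduction

Filtering is the computation of the conditional law of a hidden state $X_t$ given observations $y_{1:t}$. For a Markov state and conditionally independent observations, this law obeys

$$p(x_t|y_{1:t})\propto p(y_t|x_t)\,p(x_t|y_{1:t-1}),\qquad p(x_{t+1}|y_{1:t})=\int p(x_{t+1}|x_t)\,p(x_t|y_{1:t})\,dx_t. \tag{1}$$

The Laplace-Gaussian filter replaces each posterior in (1) by a Gaussian obtained from Laplace's method. Filters of this kind are widely used to decode spike trains (Brown et al. 1998; Eden et al. 2004). In this article we determine how their accuracy depends on the sampling rate, and how to improve it.

Koyama, Castellanos Pérez-Bolde, Shalizi and Kass (2010) showed that the first- and second-order LGF approximate predictive densities and posterior expectations with time-uniform errors $O(\gamma^{-1})$ and $O(\gamma^{-2})$. Here $\gamma$ measures posterior concentration. They also found that second order is the limit of their scheme. Their argument holds the transition density fixed while the posterior concentrates, so that every step multiplies the inherited error by $O(\gamma^{-1})$.

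This mechanism is absent when time is finely divided. The transition density is then narrower than the posterior, and most bins may contain no spike. The posterior is concentrated only because many weak observations have been combined. The factor multiplying the inherited error tends to one.

Later work treats neighbouring questions. Lange (2024) proved stability and tracking bounds for a mode-based filter that includes the LGF. Hansen and Tong (2026) bounded accumulated errors when the contraction is weak, taking a Gaussian-prior recursion as the target. Del Moral and Gerber (2026) obtained time-uniform perturbation bounds relative to the exact filter, with constants that depend on the noise covariances. Kurisaki (2026) constructed a triangular hierarchy of corrections of every order for small system noise, on a fixed time interval. For a single posterior, Katsevich and Katsevich (2026) gave Laplace expansions of every order in high dimension. Closest to our fine-bin regime is the work of Picard (1986, 1991) on low-order filters for diffusions observed continuously in small Gaussian noise, where the same square-root scaling appears.

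We prove bounds of every order, relative to the exact filter, with constants that depend on neither the time, the bin width nor the dimension. We also locate the bin width at which the second-order theorem of Koyama et al. stops being true.

The proof follows the gradient of the log posterior along the true state, an idea found in Picard's work. It uses the conditional-expectation formula for the score of a convolution (Stam 1959; Blachman 1965), and it iterates Stein's identity as in Barbour (1986). Our corrections are triangular, like Kurisaki's. The main new point is that every error committed in one step is proportional to the fraction of the past forgotten in that step, however small this fraction is.

Section 2 defines the filter and Section 3 states the general results. Section 4 treats neural decoding and gives the lower bounds. Section 5 discusses limitations. The proofs are in the appendix.

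## 2. The corrected Laplace-Gaussian filter

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm under the joint law of states and observations. The integral of $u$ under a measure $\nu$ is $\nu[u]$. The state lies in $\mathbb R^d$ and follows

$$X_t=f(X_{t-1})+w_t,\qquad w_t\sim\mathcal N(0,W),\qquad X_0\sim\mathcal N(m_0,P_0).$$

The filter uses a convex function $\ell_t$ determined by $y_t$. Normally $\ell_t(x)=-\log p(y_t|x)$, but it may be altered in regions that the state rarely visits.

The *relative score* of a density $\mu$ with respect to a Gaussian $\nu=\mathcal N(a,S)$ is $g=-\gamma^{-1}\nabla\log(\mu/\nu)$. Fix an integer $K\ge2$. The filter stores a Gaussian and an approximation $g_2+\dots+g_{K-1}$ to the relative score, where $g_k$ is a polynomial vector field of degree at most $k$. For $K=2$ only the Gaussian is stored.

One operation converts this information into expectations. With $Z$ standard normal, put

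$$(\mathcal Ju)(x)=\int_0^1E\Big[Du\big(a+s(x-a)+\sqrt{1-s^2}\,S^{1/2}Z\big)\Big]\,ds .$$

Given functions $u_0,\dots,u_{K-1}$, define successively

$$v_k=u_k-\gamma\sum_{i=1}^{k-1}(\mathcal Jv_i)\,S\,g_{k+1-i}. \tag{2}$$

Then $\sum_k\nu[v_k]$ approximates $\sum_k\mu[u_k]$; Lemma 8 gives the exact error.

### 2.1 Algorithm

Start from $(m_0,P_0)$ and $g_{0,k}=0$. For $t=1,2,\dots$ perform the following steps, with $2\le k<K$.

1. (Gaussian prediction) Set
$$F_t=Df(m_{t-1}),\quad m_t^-=f(m_{t-1}),\quad P_t^\circ=F_tP_{t-1}F_t^T,\quad P_t^-=P_t^\circ+W .$$

2. (Gaussian update) Let $\hat x_t$ minimize $\ell_t(x)+\frac12(x-m_t^-)^T(P_t^-)^{-1}(x-m_t^-)$. Set
$$P_t^{-1}=(P_t^-)^{-1}+\nabla^2\ell_t(\hat x_t),\qquad m_t=\hat x_t+b_t .$$
Here $b_t=0$ for LGF-1, and $b_t=-\frac12P_t\nabla^3\ell_t(\hat x_t)[P_t]$ for LGF-2. The brackets denote contraction of indices.

3. (Drift) Let $\psi=f^{-1}$ and
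$$\psi_\eta(x)=m_{t-1}+\int_0^1D\psi\big(m_t^-+s\eta(x-m_t^-)\big)(x-m_t^-)\,ds .$$
Thus $\psi_1=\psi$, and $\psi_0$ is its linearization. Define
$$\begin{aligned}\mathcal T_\eta[g]={}&D\psi_\eta^T\big\{g(\psi_\eta)+\eta(\gamma P_{t-1})^{-1}(\psi_\eta-m_{t-1})\big\}\\&-\eta(\gamma P_t^\circ)^{-1}(x-m_t^-)-\eta\gamma^{-1}\nabla\log|\det D\psi_\eta| .\end{aligned}$$
Let $g^\circ_{t,k}$ be the Taylor coefficient of $\eta^k$ in $\mathcal T_\eta\big[\sum_j\eta^jg_{t-1,j}\big]$.

4. (State noise) Put
$$B_t=P_t^\circ(P_t^-)^{-1},\quad a_t(x)=m_t^-+B_t(x-m_t^-),\quad S_t=P_t^\circ-B_tP_t^\circ,\quad\nu_x=\mathcal N(a_t(x),S_t).$$
Apply (2) with $\nu=\nu_x$, $u_0=u_1=0$ and $u_k=g_k=g_{t,k}^\circ$. Set $g^-_{t,k}(x)=B_t^T\nu_x[v_k]$.

5. (Observation) Set $g_{t,k}=g^-_{t,k}+l_{t,k}$, where
$$l_{t,k}(x)=\frac{1}{k!\,\gamma}\nabla^{k+1}\ell_t(\hat x_t)\big[(x-\hat x_t)^{\otimes k}\big]+1_{\{k=2\}}(\gamma P_t)^{-1}b_t .$$

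For linear $f$, steps 1 and 2 are the filters of Koyama et al. The second-order mean (Tierney, Kass and Kadane 1989) is taken in the series form used in the proofs of Koyama et al. For nonlinear $f$ we linearize the Gaussian prediction. Steps 3–5 do not feed back into steps 1 and 2.

### 2.2 Implementation

Write $\nu_t=\mathcal N(m_t,P_t)$. To estimate the expectation of a smooth function $\varphi$, let $u_k$ be its Taylor term of degree $k$ at $m_t$. Apply (2) with $\nu=\nu_t$ and $g_k=g_{t,k}$, and report

$$\hat E[\varphi(X_t)|y_{1:t}]=\sum_{k<K}\nu_t[v_k].$$

For example, the estimated mean is $m_t$ when $K=2$, and $m_t-\gamma P_t\nu_t[g_{t,2}]$ when $K=3$.

To obtain a density, take $u_1=\varphi$ and all other $u_k=0$. The same sum then equals $\nu_t[\varphi\Pi_t]$ for a polynomial $\Pi_t$ that does not depend on $\varphi$, as shown in the proof of Theorem 1. We set $\hat p(x_t|y_{1:t})=\Pi_t\nu_t$. Like an Edgeworth approximation, this has mass one but may take negative values. The predictive density $\hat p(x_{t+1}|y_{1:t})$ is obtained from it by (1).

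## 3. Theoretical results

Let $N\ge1$ and $0<\Delta\le1$, and put

$$n=N\Delta,\qquad\gamma=N\Delta+\sqrt N,\qquad\theta=N\Delta^2,\qquad h=n/\gamma,\qquad\varepsilon=\sqrt{d/\gamma}.$$

### 3.1 Regularity conditions

The conditions involve a constant $M\ge2$. They also involve two integers $L$ and $\omega$, which are fixed in Section 3.2. They are required for all $t$.

**(C.1)** The map $f$ is a diffeomorphism. The derivatives of $f-\mathrm{id}$ and $f^{-1}-\mathrm{id}$ of orders $1,\dots,K+2$ are continuous and bounded by $M\Delta$. Also $\|f(X_t)-X_t\|_L\le M\Delta\sqrt d$. The eigenvalues of $W/\Delta$ and $\gamma P_0$ lie in $[1/M,M]$.

**(C.2)** The function $\ell_t$ is $C^{K+1}$, with $\nabla^2\ell_t\succeq(n/M)I$ and $|\nabla^k\ell_t|\le Mn$ for $2\le k\le K+1$.

**(C.3)** The likelihood $p(y|x)$ is positive and $C^1$ in $x$. Let $\xi_t=-\gamma^{-1}\nabla_x\log p(y_t|X_t)$. There is a function $\Xi_t$ of $X_t$, with $\|\Xi_t\|_L\le M$, such that

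$$E[\xi_t|X_t]=0,\qquad E\big[|\xi_t|^k\,\big|X_t\big]\le h(\varepsilon\Xi_t)^k\quad(2\le k\le L),\qquad|\gamma^{-1}\nabla\ell_t(X_t)-\xi_t|\le h\varepsilon^K\Xi_t .$$

**(C.4)** Either $\ell_t(x)=nA(x)-s_t\cdot x+\text{const}$, with $A$ independent of time and data, or $\theta\ge M^\omega$.

None of these conditions refers to the exact filter, and the state need not be stable. A random walk satisfies (C.1). The last inequality in (C.3) is trivial when $\ell_t$ is unaltered. The first case of (C.4) covers canonical exponential families at every bin width. The second covers general likelihoods in the regime of Koyama et al., where $\Delta$ is fixed and $N\to\infty$.

**Meaning of $\gamma$.** Each step adds variance of order $\Delta$ and then precision of order $n$. These balance at a posterior precision of order $\gamma$. One observation supplies a fraction $h$ of this precision, so the filter remembers about $1/h$ steps. As $\Delta\to0$ with $N$ fixed, both $n$ and $h$ tend to zero.

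For neural decoding, Koyama et al. proposed a parameter of order $N\Delta+1/\Delta$. It has the same order as ours when $\Delta\ge N^{-1/2}$. Theorem 5 shows that it overstates the accuracy for narrower bins.

### 3.2 Main theoretical results

For every $K\ge2$ and $p\ge2$ there are $L$ and $\omega$, depending only on $K$ and $p$, for which the following three theorems hold. We assume (C.1)–(C.4), put $C=M^\omega$, and suppose that $\gamma\ge\max(d,C)$. In particular, **$C$ does not depend on $t$, $\Delta$, $N$ or $d$.** Theorems 1 and 2 hold for either choice of $b_t$.

**Theorem 1 (filtered and predictive distributions).**

$$\sup_t\Big\|\int|\hat p(x_t|y_{1:t})-p(x_t|y_{1:t})|\,dx_t\Big\|_p\le C\Big(\frac{d^2}{\gamma}\Big)^{(K-1)/2}.$$

*The same bound holds for the predictive densities.*

Smooth expectations require only that $d/\gamma$ be small.

**Theorem 2 (posterior expectations).** *Let $\varphi$ be a scalar- or vector-valued $C^K$ function whose derivatives of orders $1,\dots,K$ are bounded by one. Then*

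$$\big|\hat E[\varphi(X_t)|y_{1:t}]-E[\varphi(X_t)|y_{1:t}]\big|\le Z_t,\qquad\sup_t\|Z_t\|_p\le C\Big(\frac d\gamma\Big)^{K/2},$$

*where $Z_t$ does not depend on $\varphi$.*

With $K=2$, this extends the first-order theorem of Koyama et al. to every bin width. With $K=2\alpha$, it gives order $\alpha$ for every $\alpha$. For fixed $\Delta$ and $d$, the choice $\varphi=p(x_{t+1}|\cdot)$ gives their pointwise bound on the predictive density with any exponent. Their second-order ceiling does not apply, because our filter stores more than a Gaussian.

The next result shows how much of its second-order accuracy the uncorrected LGF-2 retains.

**Theorem 3 (the second-order LGF).** *If the conditions hold with $K=4$, the mean $m_t$ of LGF-2 satisfies*

$$\sup_t\big\|m_t-E[X_t|y_{1:t}]\big\|_p\le C\Big\{\Big(\frac d\gamma\Big)^2+\frac{d}{\gamma\,(1+N\Delta^2)^2}\Big\}.$$

For fixed $d$, the first term dominates when $\Delta\ge N^{-1/3}$. Theorem 5 shows that the second term cannot be removed.

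### 3.3 Computational cost

The filter stores $O(d^K)$ numbers. Each step needs one convex minimization, which we treat as exact, and derivatives of $\ell_t$ and $f$ at one point. The rest is algebra on polynomials of degree below $K$ in at most $2d$ variables, since $\mathcal J$ and Gaussian expectations are explicit on polynomials. For fixed $K$, this part has a cost that is polynomial in $d$ and independent of $t$, $N$ and $\Delta$.

## 4. Application to neural decoding

### 4.1 Model setup

Fix $d$. Let the state be a fixed, stable, centered Ornstein–Uhlenbeck process with nondegenerate noise, sampled at spacing $\Delta$ and started from $\mathcal N(0,I/\gamma)$. Then $f$ is linear, (C.1) holds, and $X_t$ is centered Gaussian with bounded covariance.

Given the state, $N$ neurons emit independent Poisson counts with means $\Delta\exp(\alpha_i+\beta_i\cdot X_t)$. We assume that the $\alpha_i$ are bounded, that $|\beta_i|\le1$, and that $N^{-1}\sum_i\beta_i\beta_i^T$ is uniformly positive definite.

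The exponential must be altered far from the origin to satisfy (C.2). Let $R=R_0\sqrt{\log\gamma}$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[-R,R]$, with $|\chi(u)|\le\min(|u|,R+1)$ and derivatives bounded independently of $R$. Define $\bar e$ by $\bar e''=e^{\chi}$ and $\bar e=\exp$ on $[-R,R]$. The filter uses

$$\ell_t(x)=\sum_i\big\{\Delta e^{\alpha_i}\bar e(\beta_i\cdot x)-y_{i,t}\,\beta_i\cdot x\big\}.$$

This changes nothing in the algorithm as long as all modes satisfy $|\hat x_t|<R$. The target is always the posterior of the unaltered model.

Conditions (C.2) and (C.4) hold with $M$ a constant multiple of $e^R$. Given $X_t$, the vector $\gamma\xi_t$ is a centered compound Poisson sum. Its jumps have size at most one, and its intensity $\lambda$ is at most a constant times $ne^{|X_t|}$. Its $k$th absolute moment is therefore at most a constant times $\lambda+\lambda^{k/2}$. Also $|\bar e'(u)-e^u|\le e^{|u|}1_{\{|u|>R\}}$. Hence the inequalities in (C.3) hold with

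$$\Xi_t=\text{const}\cdot e^{|X_t|}\big(1+\varepsilon^{-K}1_{\{|X_t|>R\}}\big).$$

Gaussian tails make $\|\Xi_t\|_L$ bounded once $R_0$ is large enough. Thus all the conditions hold with $M=N^{o(1)}$, uniformly in $\Delta$.

### 4.2 Results

Taking $K=2\alpha+1$ in Theorem 2 absorbs the factor $N^{o(1)}$.

**Corollary 4.** *Fix an integer $\alpha\ge1$ and $p\ge2$. There is a constant $C'$ such that, for all large $N$, the corrected filter with $K=2\alpha+1$ satisfies*

$$\big\|\hat E[X_t|y_{1:t}]-E[X_t|y_{1:t}]\big\|_p\le C'\,(N\Delta+\sqrt N)^{-\alpha}\qquad\text{for all }t\ge1\text{ and }0<\Delta\le1 .$$

For the uncorrected filters we can identify the error exponents.

**Theorem 5 (exact rates).** *Take $d=1$, $\alpha_i=0$, $\beta_i=1$ and $R_0$ large. Let $\Delta=N^{-\kappa}$ with $\kappa\ge0$ fixed. Up to factors $N^{o(1)}$, the error $\sup_t\|m_t-E[X_t|y_{1:t}]\|_2$ is as follows.*

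| Bin width | LGF-1 | LGF-2 |
|---|---|---|
| $0\le\kappa\le1/3$ | $N^{-(1-\kappa)}$ | at most $N^{-2(1-\kappa)}$ |
| $1/3<\kappa<1/2$ | $N^{-(1-\kappa)}$ | $N^{-(3-5\kappa)}$ |
| $\kappa=1/2$ | $N^{-1/2}$ | at most $N^{-1/2}$ |
| $\kappa>1/2$ | $N^{-1/2}$ | $N^{-1/2}$ |

## 5. Discussion

The accuracy of Laplace filtering is governed by the information accumulated over the memory of the filter. No single observation needs to be informative. The first-order LGF is therefore justified at all sampling rates. The second-order adjustment of the mean accounts for the skewness produced by the current observation. With narrow bins, skewness inherited from earlier observations matters as much, and steps 3–5 carry it forward.

Our hypotheses and those of Koyama et al. are not nested. They allow a general fixed transition density and impose pathwise conditions on the exact posterior. We assume additive Gaussian noise and a concentrated law for $X_0$, impose conditions only on the model, and bound the error in every $L^p$. We do not cover singular $W$ or unobserved directions of the state. The constants have not been optimized, and we report no numerical experiments.

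## Appendix A. Proofs of theorems

We first prove four lemmas and a proposition. Below, $C$ and $1/c$ denote numbers bounded by a power of $M$, with exponent depending only on $K$ and the moment considered. The symbols $\lesssim$ and $\asymp$ hide such factors.

For random $Z$ and deterministic $z$, we write $Z=O(z)$ if $\|Z\|_q\lesssim z$ uniformly in time, for any prescribed $q$, once $L$ and $\omega$ are large enough. Products are estimated by Hölder's inequality. Every recursion in time will be closed in a single $L^q$ norm, so the moments needed depend only on $K$ and $p$.

Since $h=\sqrt\theta/(1+\sqrt\theta)$ and $\Delta\gamma=\theta+\sqrt\theta$,

$$\Delta\le2h,\qquad h\le\frac{\Delta\gamma}{1+\Delta\gamma},\qquad\min(1,\Delta\gamma)\le4h,\qquad1+\Delta\gamma\asymp1+\theta. \tag{3}$$

Write $\pi_t$ for the exact posterior, and put $X_t^\circ=f(X_{t-1})$ and $|u|_t^2=\gamma\,u^TP_tu$.

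**Lemma 6.** *For all data, the eigenvalues of $\gamma P_t$ and $\gamma P_t^\circ$ lie in $[c,C]$, and*

$$|\gamma S_t|\lesssim h,\qquad|B_t|\lesssim(1+\theta)^{-1},\qquad|b_t|\lesssim h\varepsilon^2 .$$

*Moreover, there is $\rho=1-ch\ge1/2$ such that*

$$|B_t^TD\psi(x)^Tu|_t\le\rho\,|u|_{t-1}\qquad\text{for all }x,u. \tag{4}$$

*Proof.* Suppose $P_{t-1}^{-1}\succeq\lambda I$, where $\lambda=c\gamma$ and $c\le1/M$. Then

$$P_t^{-1}\succeq\Big(\frac nM+\frac{\lambda}{1+z}\Big)I,\qquad z=(2M+M^2)\Delta+M\Delta\lambda .$$

By (3), $\lambda z/(1+z)\le4c(3M+M^2)n$. This is at most $n/M$ for small $c$, so the lower bound persists.

Suppose $P_{t-1}^{-1}\preceq\Lambda I$, where $\Lambda=4M^2\gamma$. Then

$$P_t^-\succeq\{(1-2M\Delta)/\Lambda+\Delta/M\}I\succeq(1+\Delta\gamma)\Lambda^{-1}I .$$

Hence $P_t^{-1}\preceq\{Mn+(1-h)\Lambda\}I\preceq\Lambda I$, and the upper bound persists too. The bounds on $P^\circ_t$, $S_t$, $B_t$ and $b_t$ follow, using $S_t^{-1}=(P_t^\circ)^{-1}+W^{-1}$.

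We have $P_t\preceq P_t^-$ and $P_t^-\succeq(1+c\Delta\gamma)P_t^\circ$. Therefore

$$|B_t^Tv|_t^2\le\gamma\,v^TP_t^\circ(P_t^-)^{-1}P_t^\circ v\le\frac{|F_t^Tv|^2_{t-1}}{1+c\Delta\gamma}.$$

Take $v=D\psi(x)^Tu$ and use $|D\psi(x)F_t-I|\lesssim\Delta$. The squared contraction factor is at most $(1+C\Delta)/(1+c\Delta\gamma)$. For $\gamma\ge2C/c$, this is at most $1-c'h$ by (3). ∎

**Lemma 7.** *We have $m_t-X_t=O(\varepsilon)$.*

*Proof.* The equation for the mode can be written

$$\{(P_t^-)^{-1}+J\}(\hat x_t-X_t)=(P_t^-)^{-1}(m_t^--X_t)-\nabla\ell_t(X_t),$$

where $J$ is an average of Hessians of $\ell_t$. By the proof of Lemma 6, the matrix on the left is at least $c\gamma I$. For $\theta\ge1$ it follows that

$$|m_t-X_t|\le C_0\theta^{-1}\big(|m_{t-1}-X_{t-1}|+|w_t|\big)+C_0\gamma^{-1}|\nabla\ell_t(X_t)|+|b_t| ,$$

with $C_0\ge1$. Since $w_t=O(\varepsilon\sqrt\theta)$, this proves the lemma when $\theta\ge2C_0$.

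Now let $\theta<2C_0$. Then $\Delta\gamma\asymp h$, the eigenvalues of $\gamma P_t^-$ lie in $[c,C]$, and the first case of (C.4) applies. Put

$$\mathcal B(x,z)=A(x)-A(z)-\nabla A(z)\cdot(x-z)\asymp|x-z|^2 .$$

Direct expansion gives

$$\begin{aligned}\mathcal B(x',z)&=\mathcal B(x,z)+\{\nabla A(x)-\nabla A(z)\}\cdot(x'-x)+\mathcal B(x',x),\\\mathcal B(x,z')&=\mathcal B(x,z)-(x-z)\cdot\{\nabla A(z')-\nabla A(z)\}+\mathcal B(z,z').\end{aligned} \tag{5}$$

Let $u=x'-x$ for a move of the first argument, and $u=\nabla A(z')-\nabla A(z)$ for a move of the second. Call the move *small* if, for a $\sigma$-field $\mathcal G$ that determines $(x,z)$,

$$|E[u|\mathcal G]|\le hV,\qquad E\big[|u|^k\,\big|\mathcal G\big]\le hV^k\quad(2\le k\le2q),$$

where $V$ is $\mathcal G$-measurable and $V=O(\varepsilon)$. Raise (5) to an integer power $q$. The value $\mathcal B'$ after a small move satisfies

$$E[\mathcal B'^q|\mathcal G]\le\mathcal B^q+Ch\sum_{k=1}^{2q}\mathcal B^{q-k/2}V^k .$$

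By Young's inequality, for any $\tau\in(0,1)$,

$$E\mathcal B'^q\le(1+\tau h)E\mathcal B^q+C\tau^{-2q}h\varepsilon^{2q}. \tag{6}$$

We pass from $(m_{t-1},X_{t-1})$ to $(m_t,X_t)$ in four stages.

(i) Add $(f-\mathrm{id})(m_{t-1})-(f-\mathrm{id})(X_{t-1})$ to the first argument. This multiplies $\mathcal B^q$ by at most $1+C\Delta$, which is at most $1+\tau h$ for large $\gamma$. Then add $f(X_{t-1})-X_{t-1}=O(h\varepsilon)$ to each argument in turn. Both moves are small, with $V=|u|/h$. The pair is now $(m_t^-,X_t^\circ)$.

(ii) Add $w_t$ to the second argument. Here $|E[u|\mathcal G]|\lesssim E|w_t|^2\lesssim h\varepsilon^2$ and $E[|u|^k|\mathcal G]\lesssim(h\varepsilon^2)^{k/2}$. This move is small.

(iii) Replace $m_t^-$ by the solution $m^*$ of $m_t^--m^*=nP_t^-\{\nabla A(m^*)-\nabla A(X_t)\}$. The first identity in (5) gives

$$\mathcal B(m_t^-,X_t)\ge(1+ch)\,\mathcal B(m^*,X_t).$$

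(iv) Replace $m^*$ by $m_t$. Subtracting the equations for $\hat x_t$ and $m^*$ gives $|\hat x_t-m^*|\lesssim|\nabla\ell_t(X_t)|/\gamma$ and

$$|\hat x_t-m^*+P_t^-\nabla\ell_t(X_t)|\lesssim h\,|\hat x_t-m^*| .$$

By (C.3) and the bound on $b_t$, this move is small, with $\mathcal G=\sigma(X_{0:t},y_{1:t-1})$.

Choose $\tau$ to be a small multiple of the constant $c$ in (iii). Combining the stages by (6),

$$E\mathcal B(m_t,X_t)^q\le(1-c'h)\,E\mathcal B(m_{t-1},X_{t-1})^q+Ch\varepsilon^{2q}.$$

Since $m_0-X_0=O(\varepsilon)$, the lemma follows. ∎

Lemmas 6 and 7 also give

$$X_t^\circ-m_t^-=O(\varepsilon),\qquad B_t(X_t-m_t^-),\ B_t(m_t-m_t^-)=O\big(\varepsilon/\sqrt{1+\theta}\big). \tag{7}$$

**Lemma 8.** *Let $\mu$ be a positive $C^1$ density with relative score $g$ with respect to $\nu=\mathcal N(a,S)$. Let $u$ and the $u_k$ be smooth, with all derivatives of polynomial growth. If $x$ and $g(x)$ have sufficiently many moments under $\mu$, then*

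$$\mu[u]=\nu[u]-\gamma\,\mu[(\mathcal Ju)Sg]. \tag{8}$$

*If $v_k$ is defined by (2) and $\delta^{(k)}=g-\sum_{2\le j<k}g_j$, then for $2\le k\le K$,*

$$\sum_{i<k}\mu[u_i]=\sum_{i<k}\nu[v_i]-\gamma\sum_{i=1}^{k-1}\mu\big[(\mathcal Jv_i)\,S\,\delta^{(k+1-i)}\big]. \tag{9}$$

*Proof.* It suffices to treat scalar $u$. Differentiate $E\,u(a+s(x-a)+\sqrt{1-s^2}S^{1/2}Z)$ in $s$, integrate by parts in $Z$, and integrate over $0<s<1$. This gives Stein's equation

$$u-\nu[u]=(\mathcal Ju)(x-a)-\operatorname{div}\big(S(\mathcal Ju)^T\big).$$

Integrating against $\mu$, whose score is $-S^{-1}(x-a)-\gamma g$, gives (8). There is no boundary term, because an integrable $C^1$ function with integrable gradient has gradient of integral zero.

For (9), apply (8) to each $v_i$ and use the following consequence of (2):

$$\sum_{i<k}u_i=\sum_{i<k}v_i+\gamma\sum_{i=1}^{k-1}(\mathcal Jv_i)S\sum_{j=2}^{k-i}g_j.\qquad∎$$

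To measure a polynomial $u$ near a point $z$, put

$$[u]_z=\sum_j\varepsilon^j|\nabla^ju(z)|/j! .$$

We say that $u=O(r)$ *at $z$* if $[u]_z=O(r)$. For polynomials of degree at most $K$, the formulas of Taylor and Leibniz give the following rules.

- The norm is submultiplicative, and $[Du]_z\lesssim[u]_z/\varepsilon$.
- We have $|u(x)|\le[u]_x\le[u]_z(1+|x-z|/\varepsilon)^K$. The center may therefore be moved by $O(\varepsilon)$.
- Composition with an affine map whose linear part is bounded by $C$ changes the norm by at most a factor $C'$, the centers being matched.
- If $|S|\lesssim1/\gamma$, then $[\operatorname{tr}(S\nabla^2)u]_z\lesssim(d/\gamma)\varepsilon^{-2}[u]_z=[u]_z$. Convolution with $\mathcal N(0,S)$ is a finite series in this operator, so it is bounded as well.

In particular, $\mathcal J$ lowers the degree by one and multiplies the norm by at most $C/\varepsilon$. This remains true when the mean $a$ is treated as a second polynomial variable with the same center. None of these constants depends on $d$.

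**Lemma 9.** *For $2\le k<K$, we have $g_{t,k}=O(\varepsilon^k)$ at $m_t$ and $g^\circ_{t,k}=O(\varepsilon^k)$ at $m_t^-$. For $2\le k\le K$,*

$$\mathcal T_1\Big[\sum_{j<k}g_{t-1,j}\Big](X_t^\circ)=\sum_{j<k}g_{t,j}^\circ(X_t^\circ)+O(\Delta\varepsilon^k). \tag{10}$$

*Proof.* We use induction on $k$, assuming the bounds on the polynomials of all lower indices at all times.

For $i\ge1$ and $0\le\eta\le1$, (C.1) gives

$$|\partial_\eta^i\psi_\eta|\lesssim\Delta|x-m_t^-|^{i+1},\qquad|\partial^i_\eta D\psi_\eta|\lesssim\Delta|x-m_t^-|^i .$$

The determinant term in $\mathcal T_\eta$ is $\eta^2$ times the function $\gamma^{-1}\nabla\log|\det D\psi|$, evaluated at $m_t^-+\eta(x-m_t^-)$. This function and its first $K$ derivatives are bounded by $C\Delta\varepsilon^2$.

Differentiate $\mathcal T_\eta[\sum_{j<k}\eta^jg_{t-1,j}]$ $k$ times in $\eta$. Apart from the determinant term, a term with the explicit factor $\eta^j$, $1\le j<k$, has size $\varepsilon^j$. At least $k-j$ derivatives must fall on its other factors. Each contributes a factor $\varepsilon$, and together they contribute at least one factor $\Delta$. The determinant term has size $\Delta\varepsilon^2$ and receives at least $k-2$ such derivatives. At $x=X_t^\circ$, the $k$th derivative is therefore $O(\Delta\varepsilon^k)$, uniformly in $\eta$.

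The coefficients of $\eta^0$ and $\eta^1$ vanish, so Taylor's theorem gives (10). The same count at $\eta=0$ shows that $g^\circ_{t,k}$ has degree at most $k$ and that

$$g^\circ_{t,k}=F_t^{-T}g_{t-1,k}\circ\psi_0+O(\Delta\varepsilon^k)\quad\text{at }m_t^-. \tag{11}$$

In step 4 we have $v_1=0$, so $v_k-g^\circ_{t,k}$ involves only lower indices. Each of its terms contains the factor $\gamma S_t$, which is $O(h)$. Thus $v_k-g_{t,k}^\circ=O(h\varepsilon^k)$ at $m_t^-$, jointly in its argument and in $a$. Also $l_{t,k}=O(h\varepsilon^k)$ at $m_t$. Using (3), (7) and (11), we obtain

$$g_{t,k}=\mathcal K_tg_{t-1,k}+\sigma_{t,k},\qquad\sigma_{t,k}=O(h\varepsilon^k)\quad\text{at }m_t. \tag{12}$$

Here, with $\Gamma_t=F_t^{-1}B_t$,

$$(\mathcal K_tu)(x)=\Gamma_t^T\,E\,u\big(m_{t-1}+\Gamma_t(x-m_t^-)+\zeta_t\big).$$

The expectation is over a centered Gaussian $\zeta_t$ with covariance $F_t^{-1}S_tF_t^{-T}=P_{t-1}-\Gamma_tP_t^-\Gamma_t^T$.

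Put $\Gamma_{s,t}=\Gamma_{s+1}\cdots\Gamma_t$. By (4), $|\Gamma_{s,t}|\lesssim\rho^{t-s}$. Iterating (12),

$$g_{t,k}(x)=\sum_{s=1}^t\Gamma_{s,t}^T\,E\,\sigma_{s,k}\big(m_s+z_{s,t}+\Gamma_{s,t}(x-m_t)+\zeta_{s,t}\big), \tag{13}$$

where $z_{s,t}=\sum_{r=s+1}^t\Gamma_{s,r}(m_r-m_r^-)$. The centered Gaussian $\zeta_{s,t}$ has covariance of norm at most $C\sum_i\rho^{2i}h/\gamma\lesssim1/\gamma$.

It remains to bound $z_{s,t}$. We have

$$m_r-m_r^-=b_r-P_r^-\nabla\ell_r(\hat x_r),\qquad\Gamma_rP_r^-=P_{r-1}F_r^T,\qquad\gamma^{-1}\nabla\ell_r(\hat x_r)=\xi_r+O(h\varepsilon).$$

Consequently,

$$z_{s,t}=-\sum_{r=s+1}^t\Gamma_{s,r-1}\,\gamma P_{r-1}F_r^T\,\xi_r+O(\varepsilon).$$

The summands $D_r$ are martingale differences for $\mathcal F_r=\sigma(X_{0:r+1},y_{1:r})$. The Burkholder–Rosenthal inequality in Euclidean space (Pinelis 1994) states that, for $q\ge2$,

$$\Big\|\sum_rD_r\Big\|_q\le C_q\Big\{\Big\|\sum_rE\big[|D_r|^2\big|\mathcal F_{r-1}\big]\Big\|_{q/2}^{1/2}+\Big(\sum_rE|D_r|^q\Big)^{1/q}\Big\},$$

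with $C_q$ independent of the dimension. By (C.3) and $h\sum_i\rho^i\lesssim1$, both terms are at most $C\varepsilon$. So $z_{s,t}=O(\varepsilon)$.

The term of index $s$ in (13) is therefore $O(\rho^{t-s}h\varepsilon^k)$ at $m_t$. Summing gives the bound on $g_{t,k}$, and (11) gives the bound on $g^\circ_{t,k}$. ∎

**Proposition 10.** *Let $g_t$ be the relative score of $\pi_t$ with respect to $\nu_t$, and put $\delta_t^{(k)}=g_t-\sum_{j<k}g_{t,j}$. Then $\delta_t^{(k)}(X_t)=O(\varepsilon^k)$ for $2\le k\le K$.*

*Proof.* Let $g_t^\circ$ and $g_t^-$ be the relative scores of the laws of $X_t^\circ$ and $X_t$ given $y_{1:t-1}$. The reference Gaussians are $\mathcal N(m_t^-,P_t^\circ)$ and $\mathcal N(m_t^-,P_t^-)$. Define $\delta_t^{\circ(k)}$ and $\delta_t^{-(k)}$ accordingly. All these densities are positive and $C^1$. We use induction on $k$. The integrability needed at time $t$ comes from the bounds at time $t-1$, starting from $g_0=0$.

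(i) *Drift.* The change-of-variables formula gives $g_t^\circ=\mathcal T_1[g_{t-1}]$. By (10) and (3),

$$\delta_t^{\circ(k)}(X_t^\circ)=D\psi(X_t^\circ)^T\delta_{t-1}^{(k)}(X_{t-1})+O(h\varepsilon^k). \tag{14}$$

(ii) *State noise.* Let $\mu_x$ be the law of $X_t^\circ$ given $X_t=x$ and $y_{1:t-1}$. Further conditioning on $y_t$ does not change it. Its relative score with respect to $\nu_x$ is $g_t^\circ$. A score has mean zero, so the mean of $\mu_x$ is

$$\bar x=a_t(x)-\gamma S_t\,\mu_x[g_t^\circ].$$

Differentiating the Gaussian convolution shows that the predictive density has score $-W^{-1}(x-\bar x)$. Since $W^{-1}(I-B_t)=(P_t^-)^{-1}$ and $W^{-1}S_t=B_t^T$, we get

$$g_t^-(x)=B_t^T\mu_x[g_t^\circ].$$

Apply (9) to $\mu_x$ with the inputs of step 4, and put $x=X_t$. Only indices $2\le i<k$ occur in the remainder, so it vanishes when $k=2$. By Lemma 9 and (7), the factor $\gamma(\mathcal Jv_i)S_t$, evaluated at $X_t^\circ$, is $O(h\varepsilon^{i-1})$. Since $k+1-i<k$, the induction hypothesis and (14) give $\delta_t^{\circ(k+1-i)}(X_t^\circ)=O(\varepsilon^{k+1-i})$. Conditional expectation contracts $L^q$, so the remainder is $O(h\varepsilon^k)$. Hence

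$$\delta_t^{-(k)}(X_t)=B_t^T\Big\{E\big[D\psi(X_t^\circ)^T\delta_{t-1}^{(k)}(X_{t-1})\,\big|\,X_t,y_{1:t}\big]+O(h\varepsilon^k)\Big\}. \tag{15}$$

(iii) *Observation.* Bayes' rule and the equation for $\hat x_t$ give

$$g_t(X_t)=g_t^-(X_t)+\xi_t-\gamma^{-1}\big\{\nabla\ell_t(\hat x_t)+\nabla^2\ell_t(\hat x_t)(X_t-\hat x_t)\big\}+(\gamma P_t)^{-1}b_t .$$

By (C.2), (C.3), Lemma 7 and Taylor's theorem,

$$\delta_t^{(k)}(X_t)=\delta_t^{-(k)}(X_t)+O(h\varepsilon^k). \tag{16}$$

The norms $|\cdot|_t$ and $|\cdot|_{t-1}$ are determined by $y_{1:t}$. Thus (4), (15), (16) and conditional Jensen yield

$$\big\||\delta_t^{(k)}(X_t)|_t\big\|_q\le(1-ch)\,\big\||\delta_{t-1}^{(k)}(X_{t-1})|_{t-1}\big\|_q+Ch\varepsilon^k .$$

The factor $h$ cancels on summation, and the left side is at most $(C/c)\varepsilon^k$ for all $t$. ∎

**Proof of Theorem 1.** Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. Apply (2) with $u_1=\varphi$ and all other inputs zero.

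The averaging operator inside $\mathcal J$ is symmetric in $L^2(\nu_t)$ and preserves polynomials. Integration by parts then shows that, for a polynomial vector field $V$, the functional $u\mapsto\nu_t[(\mathcal Ju)V]$ is integration against a polynomial times $\nu_t$. Repeated use of this fact gives $\Pi_t$.

Gaussian integration by parts also gives

$$(\mathcal Ju)(x)=\int_0^1E\Big[u\big(m_t+s(x-m_t)+\sqrt{1-s^2}P_t^{1/2}Z\big)\,Z^TP_t^{-1/2}\Big]\frac{ds}{\sqrt{1-s^2}} .$$

Let $G(x)=1+|x-m_t|/\varepsilon$. Testing against a unit vector and using Cauchy–Schwarz, we see that $|u|\le G^j$ implies $|\mathcal Ju|\lesssim\sqrt\gamma\,G^j$.

Put $\beta=d/\sqrt\gamma$, and note that $\sqrt\gamma\,\varepsilon^{j+1}\le\beta^j$ for $j\ge1$. By (2), Lemma 9 and induction, $|v_i|$ is at most $\beta^{i-1}$ times a power of $G$ times an $O(1)$ variable that does not depend on $\varphi$. By Proposition 10, the term of index $i$ in the remainder of (9), with $k=K$, is

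$$O\big(\sqrt\gamma\,\beta^{i-1}\varepsilon^{K+1-i}\big)=O(\beta^{K-1}).$$

Taking the supremum over $\varphi$ proves the first claim. The second follows because a Markov kernel contracts $L^1$. ∎

**Proof of Theorem 2.** The Taylor remainder of $\varphi$ at $X_t$ is at most $|X_t-m_t|^K=O(\varepsilon^K)$. For $i\ge1$ we have $[u_i]_{m_t}\le\varepsilon^i$, so (2) and Lemma 9 give $v_i=O(\varepsilon^i)$ at $m_t$. Apply (9) with $\mu=\pi_t$ and $k=K$. By Proposition 10, each remainder term is $O(\varepsilon^{i-1}\varepsilon^{K+1-i})=O(\varepsilon^K)$. None of the bounding variables depends on $\varphi$. ∎

**Proof of Theorem 3.** For $\theta\le1$, use Theorem 2 with $K=2$. Let $\theta\ge1$, so that $n\ge\gamma/2$. The score of $\pi_t$ has mean zero, which gives

$$m_t-E[X_t|y_{1:t}]=\gamma P_t\,\pi_t[g_t]. \tag{17}$$

For LGF-2 we can write $l_{t,2}+l_{t,3}=e_t+\tilde e_t+O(\varepsilon^4)$ at $m_t$, where

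$$e_t(x)=\frac1{2\gamma}\nabla^3\ell_t(\hat x_t)\big[(x-m_t)^{\otimes2}-P_t\big]$$

and $\tilde e_t=O(\varepsilon^3)$ is odd about $m_t$. Both have mean zero under $\nu_t$. By (15) and (16),

$$g_t^-(X_t)=O(\varepsilon^2/\theta),\qquad(g_t^--g_{t,2}^-)(X_t)=O(\varepsilon^3/\theta),\qquad g_t(X_t)=(g_t^-+e_t+\tilde e_t)(X_t)+O(\varepsilon^4).$$

Therefore (8) gives

$$\pi_t[e_t+\tilde e_t]=-\pi_t\big[\gamma(\mathcal Je_t)P_te_t\big]+O(\varepsilon^4+\varepsilon^3/\theta).$$

The polynomial on the right is odd about $m_t$ and is $O(\varepsilon^3)$. A second use of (8) shows that its expectation is $O(\varepsilon^4)$. Thus

$$m_t-E[X_t|y_{1:t}]=\gamma P_t\,\pi_t[g_{t,2}^-]+O(\varepsilon^4+\varepsilon^3/\theta). \tag{18}$$

The operator $\mathcal K_t$ takes a polynomial that is $O(r)$ at $m_{t-1}$ to one that is $O(r/\theta)$ at $m_t$. Use (11), the relation $\Delta/\theta=1/n\lesssim\varepsilon^2$, and $l_{t-1,2}=e_{t-1}+O(\varepsilon^3)$. With $e_0=g^-_{0,2}=0$, we obtain

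$$g_{t,2}^-=\mathcal K_te_{t-1}+\mathcal K_tg^-_{t-1,2}+O(\varepsilon^4+\varepsilon^3/\theta). \tag{19}$$

For $t\ge2$, the first term is

$$\mathcal K_te_{t-1}(x)=\frac1{2\gamma}\Gamma_t^T\nabla^3\ell_{t-1}(\hat x_{t-1})\Big[\big(\Gamma_t(x-m_t^-)\big)^{\otimes2}-\Gamma_tP_t^-\Gamma_t^T\Big]. \tag{20}$$

It is $O(\varepsilon^2/\theta^2)$ at $m_t$, by (7) and $|\Gamma_tP_t^-\Gamma_t^T|\lesssim1/(\gamma\theta)$. The second term has the same bound, because step 4 gives $g^-_{t-1,2}=O(\varepsilon^2/\theta)$. Since $\varepsilon^3/\theta\le\varepsilon^4+\varepsilon^2/\theta^2$, the theorem follows from (18). ∎

**Proof of Theorem 5.** The upper bounds follow from Theorems 2 and 3. Here $\varepsilon^2=1/\gamma$, and all hidden factors are $N^{o(1)}$. We have $\ell_t'''\ge0$. Also $E\,\ell_t'''(\hat x_t)\gtrsim n$, because Lemma 7 shows that $|\hat x_t|\le1$ with probability bounded away from zero.

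Write

$$g_{t,2}(x)=Q_t+U_t(x-m_t)+T_t\{(x-m_t)^2-P_t\}.$$

By Lemma 9, $Q_t=O(\varepsilon^2)$ and $U_t=O(\varepsilon)$. Identity (17) holds for both filters. Together with Proposition 10 and (8), it gives

$$m_t-E[X_t|y_{1:t}]=\gamma P_tQ_t+O(\varepsilon^3). \tag{21}$$

Since $f$ is linear, $\sigma_{t,2}=l_{t,2}$ in (12). Hence

$$T_t=\frac1{2\gamma}\sum_{s=1}^t\Gamma_{s,t}^3\,\ell_s'''(\hat x_s).$$

Now $\Gamma_r\ge(1+C\Delta\gamma)^{-1}$ and $\Gamma_{s,t}\lesssim\rho^{t-s}$. By (3), it follows that

$$0\le T_t\le C,\qquad ET_t\gtrsim1\quad\text{for }t\ge1/h. \tag{22}$$

*LGF-1.* Each $l_{s,2}$ is nonnegative, and $\mathcal K_t$ preserves nonnegativity. So $g_{t,2}$ is a nonnegative quadratic with leading coefficient $T_t$, and $Q_t=\nu_t[g_{t,2}]\ge T_tP_t$. By (21) and (22), the error is at least $c/\gamma$ for every $\kappa$.

*LGF-2 with $1/3<\kappa<1/2$.* In this range $1/\theta$ and $\varepsilon\theta$ decay like powers of $N$. By (19), $g^-_{t-1,2}=O(\varepsilon^2/\theta^2)$, so the second term of (19) is $O(\varepsilon^2/\theta^3)$. Lemma 7 and $\varepsilon^2\le\Delta/\theta$ give

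$$\pi_t[(x-m_t^-)^2]-P_t^-=w_t^2-W+O(\Delta/\sqrt\theta).$$

Combining (18)–(20), for $t\ge2$,

$$m_t-E[X_t|y_{1:t}]=\tfrac12P_t\,\Gamma_t^3\,\ell_{t-1}'''(\hat x_{t-1})\,(w_t^2-W)+O\big(\varepsilon^2\theta^{-5/2}+\varepsilon^3/\theta+\varepsilon^4\big).$$

We have $P_t\gtrsim1/\gamma$ and $\Gamma_t\gtrsim1/\theta$, and $w_t$ is independent of the past. The first term therefore has $L^1$ norm at least $c\Delta/\theta^3=cN^{-3}\Delta^{-5}\asymp\varepsilon^2/\theta^2$. The remainder is smaller by a power of $N$.

*LGF-2 with $\kappa>1/2$.* Now $h$ decays like a power of $N$. With $k_t=\gamma P_t^-\asymp1$,

$$\Gamma_t=1+O(h),\qquad P_t^--P_t=O(h\varepsilon^2),\qquad m_t-m_t^-=-k_t\xi_t+O(h\varepsilon).$$

The definition of $\mathcal K_t$ gives

$$\mathcal K_tg_{t-1,2}=\Gamma_tQ_{t-1}+\Gamma_t^2U_{t-1}(x-m_t^-)+\Gamma_t^3T_{t-1}\{(x-m_t^-)^2-P_t^-\}.$$

Expanding this about $m_t$ in (12), we find

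$$\begin{aligned}U_t-U_{t-1}&=-2k_tT_{t-1}\xi_t+O(h\varepsilon),\\Q_t-Q_{t-1}&=-k_tU_{t-1}\xi_t+k_t^2T_{t-1}\big(\xi_t^2-E[\xi_t^2|X_t]\big)+O(h\varepsilon^2).\end{aligned}$$

The explicit terms are martingale differences. For Poisson counts, $E[\xi_t^2|X_t]=h\varepsilon^2e^{X_t}$ and $E\xi_t^4\lesssim h\varepsilon^4(h+\varepsilon^2)$. If $V$ is determined by $y_{1:t-1}$, Cauchy–Schwarz gives

$$E[V^2\xi_t^2]\ge h\varepsilon^2(E|V|)^2/E e^{-X_t}\gtrsim h\varepsilon^2(E|V|)^2. \tag{23}$$

By (22), (23) and orthogonality of martingale differences, for $t\ge1/h$ and $jh\le1$,

$$(c\sqrt{jh}-Cjh)\,\varepsilon\le\|U_{t+j}-U_t\|_2\le C\sqrt{jh}\,\varepsilon .$$

Choose $jh$ comparable to a sufficiently high power of $1/M$. This is possible because $h$ is smaller than every such power for large $N$. The lower bound yields a time $s$ with $\|U_s\|_2\gtrsim\varepsilon$. The upper bound shows that $\|U_r\|_2\gtrsim\varepsilon$ throughout an interval $s\le r\le s+c'/h$. Since $\|U_r\|_4\lesssim\varepsilon$, Hölder's inequality gives $E|U_r|\gtrsim\varepsilon$ on that interval.

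Applying (23) again, for $jh\le c'$,

$$\|Q_{s+j}-Q_s\|_2\ge\Big\{\big(c-C\sqrt{h+\varepsilon^2}\big)\sqrt{jh}-Cjh\Big\}\,\varepsilon^2 .$$

A similar choice of $j$ gives $\sup_t\|Q_t\|_2\gtrsim\varepsilon^2$. By (21), the error is at least $c/\gamma=N^{-1/2-o(1)}$. ∎
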